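# OPTIMAL DEPENDENCE ON THE NUMBER OF ARMS IN ENTIRELY MONOTONE MULTI-INDEX BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a multi-index bandit, the mean reward of each of $K$ arms is an unknown function of $r$ unknown projections of a $d$-dimensional context. For entirely monotone reward functions, Dey, Danait, Bhore and Ghosh proved a regret upper bound of $\widetilde O(KT^{2/3})$ and a lower bound of $\Omega(K^{1/3}T^{2/3})$. Their upper bound needs Lipschitz rewards, a bounded density, known anchor coordinates and an estimable index space. We remove these four requirements. For every $r\ge2$, the minimax regret over arbitrary i.i.d. contexts is
$$\widetilde\Theta\Big(\min\big\{T,\ (KT)^{2/3}+\sqrt{KdT}\big\}\Big).$$
Under the earlier assumptions, our algorithm attains $\widetilde O((KT)^{2/3})$ in polynomial time for fixed $r$. We also show that $K^{1/3}$ is unattainable even with uniform contexts, Lipschitz rewards and a known projection. In that setting the exponent of $K$ is at least $4/9$ for $r=2$, and at least $\frac23-\frac1{3(r-1)}$ for $r\ge3$. Hence $2/3$ is also the best dimension-free exponent of $K$ in the original model.

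## 1 INTRODUCTION

A contextual bandit learner sees a context, chooses one of $K$ arms, and observes only the reward of that arm. When the rewards are merely smooth, the achievable regret deteriorates quickly with the dimension of the context (Rigollet & Zeevi, 2010). Single-index models avoid this by letting rewards depend on one projection (Kang et al., 2025; Ma & Cai, 2025; Dey et al., 2026a). Shape constraints are another source of structure. Chatterjee & Sen (2021) treat monotone rewards with scalar contexts, and Bibaut et al. (2020) constrain the variation of the policy.

Dey et al. (2026b), the closest earlier work, combine the two ideas. Their rewards are $g_a(LX)$ with $L\in\mathbb R^{r\times d}$ unknown. When each $g_a$ is entirely monotone in the sense of Fang et al. (2021), their Theorems 4.6 and 4.7 place the regret between $K^{1/3}T^{2/3}$ and $KT^{2/3}$, up to logarithms. An extra condition on the designs generated by their algorithm reduces $K$ to $K^{5/6}$.

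Two issues remain. The bounds differ by a power of $K$. Also, the algorithm first recovers $L$, which requires inverse-regression conditions and prior knowledge of the monotone orientation. We therefore ask:

> *How does the optimal regret depend on the number of arms, and does entire monotonicity alone suffice to attain it?*

### 1.1 Our contributions

**A smaller upper bound under weaker assumptions.** We obtain regret $\widetilde O((KT)^{2/3}+\sqrt{KdT})$ for any context distribution and any $L$. The rewards may be discontinuous, and $L$ need not be identifiable. The running time is polynomial for fixed $r$ and $d$. Under the assumptions of Dey et al. (2026b), it is polynomial in $d$ as well.

**Regression with an insensitive loss.** Least squares has squared error $\widetilde O(n^{-2/3})$ on this class (Fang et al., 2021; Bibaut & van der Laan, 2019). Divided among $K$ arms and inserted into the usual bandit reduction, this gives $T\sqrt{K(K/T)^{2/3}}=K^{5/6}T^{2/3}$. We construct an estimator whose error is a uniformly small part plus a part with a much smaller mean square. Only the second part pays the factor $\sqrt K$.

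**Matching lower bound.** For $r\ge2$, the upper bound is tight in $K$, $d$ and $T$ simultaneously, up to logarithms.

**Lipschitz rewards and uniform contexts.** For every $r\ge2$, we improve the earlier lower bound by a power of $K$ inside its own model. The exponent tends to $2/3$ as $r$ grows.

## 2 PROBLEM FORMULATION AND PRELIMINARIES

Let $K\ge2$ and $d\ge r$. The contexts $X_t\in\mathbb R^d$ are i.i.d. from an arbitrary unknown distribution. After seeing $X_t$, the learner plays $a_t\in[K]$ and observes $Y_t$, where
$$Y_t=\mu(X_t,a_t)+\xi_t,\qquad \mu(x,a)=g_a(Lx),\qquad R_T=\sum_{t=1}^T\Big\{\max_a\mu(X_t,a)-\mu(X_t,a_t)\Big\}.$$
The noise is i.i.d., centred, 1-sub-Gaussian, and independent of the contexts and the learner's randomization. Each $g_a:\mathcal R\to[0,1]$ is Borel and entirely monotone on a product of intervals $\mathcal R$ that contains $LX$ almost surely. Other reward and noise scales reduce to these by rescaling.

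**Entire monotonicity.** A function is entirely monotone (EM) if differencing it once in each coordinate of any nonempty set of coordinates, with any positive steps, gives a nonnegative result. Products of nonnegative nondecreasing functions of distinct coordinates are EM, and so are their nonnegative combinations.

**Corner expansions.** Write $\preceq$ for the coordinate-wise order. A function on a finite product grid has a unique expansion over grid points,
$$f(z)=\sum_c\theta_c\,\mathbf 1\{c\preceq z\}.\tag{1}$$
Here $\theta_c$ is the backward difference at $c$ in all coordinates in which $c$ is not minimal. If $f$ is EM with values in $[0,1]$, then $\theta_c\ge0$ and $\sum_c\theta_c\le1$. Let $\mathcal F$ be the class of all finite sums (1) on $\mathbb R^r$ with such coefficients. Let $\mathcal G$ consist of the functions $(x,a)\mapsto f_a(L'x)$ with $f_a\in\mathcal F$ and $L'\in\mathbb R^{r\times d}$.

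**Insensitive loss.** For a vector or scalar $v$, put $\ell_\delta(v)=\sum_i(|v_i|-\delta)_+^2$. This is the squared distance from $v$ to a cube, so
$$\ell_{\delta+\delta'}(v+v')^{1/2}\le\ell_\delta(v)^{1/2}+\ell_{\delta'}(v')^{1/2}.\tag{2}$$

**Notation.** We write $\Lambda=\log(eT)$. Unless stated otherwise, constants $c,C>0$ depend only on $r$ and may change between lines. The notation $\widetilde O$ also hides powers of $\Lambda$.

## 3 ENTIRELY MONOTONE BANDITS WITH ARBITRARY CONTEXTS

### 3.1 Regression under an insensitive loss

Fix $\epsilon\in[1/T,1]$. The estimator takes $2n\le T$ observations and splits them into halves $S$ and $S'$.

**Fitting one arm.** Given data $(z_i,Y_i)$ with $z_i\in\mathbb R^r$, rank the points in each coordinate, breaking ties by index. The rank vectors lie in $\{1,\dots,2^{\lceil\log_2T\rceil}\}^r$. Let $\Phi$ be the incidence matrix with a row for each point and a column for each dyadic box of this grid. Put
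$$Q=(1+\lceil\log_2T\rceil)^r,\qquad\lambda=2Q\Lambda/\epsilon^2,\qquad H=\Phi\Phi^\top(\Phi\Phi^\top+\lambda I)^{-1}.$$
Identify $f\in\mathcal F$ with the vector $(f(z_i))_i$. The fit minimizes, to within additive error one,
$$J(f)=(Y-f)^\top(I-H)(Y-f)+\ell_\epsilon\big(H(Y-f)\big),\qquad f\in\mathcal F.\tag{3}$$
An arm with no data is fitted by zero. The first term is the profiled ridge loss behind the lava estimator of Chernozhukov et al. (2017). The second controls, coordinate by coordinate, the part of the residual that the first discounts.

**Choosing the projection.** Two matrices have the same *order type* if corresponding rows order the $2n$ contexts in the same way, including ties. Choose one matrix of each order type, using only the contexts. For each matrix, fit every arm on $S$ by (3). This gives candidates $f_j\in\mathcal G$, which we evaluate on $S'$.

Let $u_{jk}$ be the vector $f_j-f_k$ with all entries of modulus at most $16\epsilon$ set to zero. Return the candidate $\widehat f$ that minimizes $\max_kt_{jk}$, where
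$$t_{jk}=\big\langle u_{jk},\ \tfrac12(f_j+f_k)-Y\big\rangle.\tag{4}$$
This is a thresholded form of selection by pairwise tests (Birgé, 2006).

If a matrix $L_0$ is supplied, we use it as the only candidate. We say that it has *error* $\beta$ if, almost surely, $L_0X\in\mathcal R$ and $\max_a|g_a(L_0X)-g_a(LX)|\le\beta$. For the full search, set $\beta=0$.

**Theorem 3.1 (Insensitive regression).** *Suppose that the arms are drawn from a fixed kernel $p(\cdot\mid x)$. Let $(X,a)$ be a fresh pair with the same law. Then*
$$\mathbb E\,\ell_{22\epsilon}\big(\widehat f(X,a)-\mu(X,a)\big)\le C\Big(\frac\Gamma n+\beta^2\Big),\qquad\Gamma=\frac{K\Lambda^{r+1}}\epsilon+d\Lambda.$$

The proof is in Appendix A.

**Computability.** The objective (3) is convex and has a 4-Lipschitz gradient. Its domain is the convex hull of at most $n^r+1$ vectors with entries in $\{0,1\}$. Frank–Wolfe therefore reaches error one in $O(n)$ iterations (Jaggi, 2013). The order types are products of faces of a hyperplane arrangement, and can be listed in $n^{O(rd)}$ operations. With a supplied matrix, the total cost is $\mathrm{poly}(K,d)\,T^{O(r)}$ arithmetic operations.

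### 3.2 An epoch-based algorithm

We use inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020) in the epoch form of Simchi-Levi & Xu (2022). Set
$$\epsilon=\Big(\frac{K^2\Lambda^{r+2}}T\Big)^{1/3}+\Lambda\sqrt{\frac{Kd}T},\qquad\gamma=\frac K\epsilon.\tag{5}$$
If $\epsilon>1$, the bound below holds for any policy.

**Algorithm 1.** For epochs $k=1,2,\dots$ of length $2^k$:

1. If $k=1$, put $\widehat f_1=0$. Otherwise compute $\widehat f_k$ from epoch $k-1$ as in Section 3.1.
2. At context $x$, compute $\widehat\Delta_k(x,a)=\max_b\widehat f_k(x,b)-\widehat f_k(x,a)$. Let $\widehat a$ be the first maximizing arm.
3. Play each $a\ne\widehat a$ with probability $p_k(a\mid x)=1/(K+\gamma\widehat\Delta_k(x,a))$, and play $\widehat a$ otherwise.

**Theorem 3.2 (Regret upper bound).** *For every instance of Section 2, Algorithm 1 satisfies*
$$\mathbb E[R_T]\le C\Big\{(KT)^{2/3}\Lambda^{(r+2)/3}+\Lambda\sqrt{KdT}\Big\}.$$
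*With a supplied matrix of error $\beta$, the bound increases by at most $CKT\beta^2/\epsilon$. The learner need not know $\beta$.*

**Corollary 3.3 (The original model).** *Under the hypotheses of Theorem 4.6 of Dey et al. (2026b), regret $\widetilde O((KT)^{2/3})$ is attained with one call to their subspace estimator and $\mathrm{poly}(K,d)\,T^{O(r)}$ further operations. As in that theorem, the constant depends on the fixed model parameters.*

Both statements are proved in Appendix B.

**Remark 3.4.** A natural alternative is to run Exp4 (Auer et al., 2002) on a discretization like the one in Lemma A.2. This needs a number of experts exponential in $K/\epsilon$, even when $L$ is known.

### 3.3 Minimax lower bound

**Theorem 3.5 (Matching lower bound).** *Let $d\ge r\ge2$, $K\ge2$ and $T\ge1$. For every policy, some instance with standard Gaussian noise has*
$$\mathbb E[R_T]\ge\frac1{192}\min\big\{T,\ (KT)^{2/3}+\sqrt{KdT}\big\}.$$

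**Construction.** Place the projected contexts on an antichain, where a corner indicator changes the reward at a single point. Each arm can afford about $1/\epsilon$ corners of height $\epsilon$. Together the arms therefore support about $K/\epsilon$ separate $K$-armed problems. For the second term, each column of $L$ hides the best arm of one further problem. Appendix C.2 gives the proof.

## 4 LIPSCHITZ REWARDS AND UNIFORM CONTEXTS

The preceding construction uses discrete contexts. We now show that most of its difficulty survives in the model of Dey et al. (2026b). Call an instance *regular* if $d=r$, the projection $L=I_r$ is known, the contexts are uniform on $[0,1]^r$, the noise is standard Gaussian, and the EM rewards are 1-Lipschitz. Define
$$\alpha_2=\frac49,\qquad\alpha_r=\frac23-\frac1{3(r-1)}\quad(r\ge3).$$

**Theorem 4.1 (Lower bound for regular instances).** *For each $r\ge2$ and $\eta>0$ there is $K_0$ with the following property. If $K\ge K_0$ and $T\ge K^{22}$, then for every policy some regular instance has*
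$$\mathbb E[R_T]\ge K^{\alpha_r-\eta}\,T^{2/3}.$$

**Construction.** We divide the arms into teams, each competitive only on its own thin part of the cube. On that part, a hidden perturbation looks like one small bump. Entire monotonicity forces the perturbation to extend further. We arrange that the extension is visible only where the team is far from optimal, so that observing it is too expensive. The proof occupies Appendices C.3–C.5.

**Remark 4.2 (The best dimension-free exponent).** Take $T=K^{22}$ and let $K$ grow. A guarantee $\widetilde O(K^\alpha T^{2/3})$ for regular instances then requires $\alpha\ge\alpha_r$. By Theorem 3.2 and $\alpha_r\to2/3$, such a guarantee holds for all $r$ if and only if $\alpha\ge2/3$.

## 5 CONCLUSION AND FUTURE WORK

We determined the minimax regret of entirely monotone multi-index bandits with arbitrary i.i.d. contexts, up to logarithms. For regular instances we determined the best exponent of $K$ that is valid for all $r$. The exact exponent for regular instances at a fixed $r$ remains open, and lies in $[\alpha_r,2/3]$. We also do not know whether the general bound is attainable in time polynomial in $d$.

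## A DETAILS OF THE REGRESSION ESTIMATOR

### A.1 Fitting on a fixed design

**Lemma A.1.** *Fix at most $T$ points. Let $Y=\mu+\xi$, where $\mu$ is any fixed vector and $\xi$ has independent centred 1-sub-Gaussian entries. The fit (3) satisfies*
$$\mathbb E\,\ell_{2\epsilon}(\widehat f-\mu)\le9\min_{f\in\mathcal F}\|f-\mu\|^2+C\Lambda^{r+1}/\epsilon.$$

*Proof.* We first bound two noise terms, using the standard dyadic factorization of corners (see Matoušek et al., 2020).

Each row of $\Phi$ has $Q$ ones, and $H^2\le H\le\Phi\Phi^\top/\lambda$ in the semidefinite order. Each entry of $H\xi$ is therefore sub-Gaussian with variance proxy $s^2=Q/\lambda=\epsilon^2/(2\Lambda)$. Integrating its tail gives
$$\mathbb E\,\ell_\epsilon(H\xi)\le T\int_0^\infty4u\,e^{-(\epsilon^2+u^2)/(2s^2)}\,du=4Ts^2e^{-\Lambda}\le1.\tag{6}$$

On the sample, a corner is a product of $r$ suffixes of ranks, and hence a disjoint union of at most $Q$ dyadic boxes. Its vector is $v=\Phi w$ with $\|w\|^2\le Q$. A singular value $\sigma$ of $\Phi$ corresponds to the singular value $\lambda\sigma/(\sigma^2+\lambda)\le\sqrt\lambda$ of $(I-H)\Phi$. Thus $\|(I-H)v\|^2\le\lambda Q$. There are at most $T^r$ nonzero corner vectors, so convexity and the sub-Gaussian maximal inequality give
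$$\mathbb E\sup_{f\in\mathcal F}|\xi^\top(I-H)f|\le\sqrt{2\lambda Q\log(2T^r)}\le C\Lambda^{r+1}/\epsilon.\tag{7}$$

Fix $f\in\mathcal F$ and write $v=\mu-\widehat f$. Expand $J(\widehat f)\le J(f)+1$ and cancel $\xi^\top(I-H)\xi$. By (2) and $0\le H\le I$,
$$v^\top(I-H)v+\ell_\epsilon(Hv+H\xi)\le3\|f-\mu\|^2+2\ell_\epsilon(H\xi)+2\xi^\top(I-H)(\widehat f-f)+1.$$
Also $v=(I-H)v+(Hv+H\xi)-H\xi$. Since $(I-H)^2\le I-H$, inequality (2) gives
$$\ell_{2\epsilon}(v)\le3\big\{v^\top(I-H)v+\ell_\epsilon(Hv+H\xi)+\ell_\epsilon(H\xi)\big\}.$$
Combine the last two displays and apply (6) and (7). □

### A.2 Passing between samples

The number of sign patterns of $h$ linear forms on $\mathbb R^d$, zeros included, is at most $\sum_{i\le d}2^i\binom hi\le(2h+1)^d$. Taking $h=\binom{2n}2$ shows that $2n$ contexts admit at most $(2n)^{2rd}$ order types.

We also use Theorem 1 of Aistleitner et al. (2018). For every Borel probability measure on $[0,1]^r$ and every $N\ge2$, there are $N$ points whose empirical distribution function is uniformly within $C(\log N)^{r-1/2}/N$ of that of the measure.

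For a sample $S$ of context–arm pairs, write $\ell^S_\delta(f)=\sum_{(x,a)\in S}\ell_\delta(f(x,a)-\mu(x,a))$.

**Lemma A.2.** *Let $S,S'$ be independent samples of $n\le T$ i.i.d. pairs from one law. For any $\delta\ge0$ and any random $f\in\mathcal G$, possibly depending on both samples,*
$$\mathbb E\,\ell^{S'}_{\delta+2\epsilon}(f)\le2\,\mathbb E\,\ell^S_\delta(f)+C\Gamma.$$

*Proof.* Take $N=\lceil C\Lambda^r/\epsilon\rceil$ with $C$ large. Rescale the corners of a member of $\mathcal F$ into the unit cube, apply the cited theorem, and round the total mass. This approximates the function uniformly within $\epsilon$ by
$$z\mapsto\frac k{N^2}\sum_{i=1}^N\mathbf 1\{c_i\preceq z\},\qquad k\in\{0,\dots,N\}.$$
Doing so for every arm replaces $f$ by a member $\bar f$ of a fixed class $\bar{\mathcal G}$. On any $2n$ pairs, this class has at most
$$(2n)^{2rd}\big\{(N+1)(2n+1)^{rN}\big\}^K\le e^{C\Gamma}$$
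restrictions. The function $h=\ell_{\delta+\epsilon}(\bar f-\mu)$ takes values in $[0,1]$. It lies pointwise between $\ell_{\delta+2\epsilon}(f-\mu)$ and $\ell_\delta(f-\mu)$. Writing $h_i,h_i'$ for its values on $S,S'$, it suffices to bound $\mathbb E\sup_{\bar{\mathcal G}}\sum_i(h_i'-2h_i)$.

We use offset symmetrization (see Liang et al., 2015). Swapping the $i$th members of the two samples according to independent uniform signs $\varsigma_i$ preserves the joint law. It turns the sum into
$$Z_h=\sum_i\Big\{\tfrac32\varsigma_i(h_i'-h_i)-\tfrac12(h_i+h_i')\Big\}.$$
Since $(h_i'-h_i)^2\le h_i+h_i'$, we have $\mathbb E_\varsigma e^{4Z_h/9}\le1$. The expected maximum over $e^{C\Gamma}$ choices is at most $\frac94C\Gamma$. □

### A.3 Selection and proof of Theorem 3.1

**Lemma A.3.** *Let $f_1,\dots,f_N$ be fixed vectors, and let $Y=\mu+\xi$ as in Lemma A.1. For each $k$, the vector $\widehat f$ selected by (4) satisfies*
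$$\mathbb E\,\ell_{20\epsilon}(\widehat f-\mu)\le130\,\ell_{4\epsilon}(f_k-\mu)+256\log N.$$

*Proof.* Write $f_k-\mu=v+w$ with $\|v\|_\infty\le4\epsilon$ and $\|w\|^2=\ell_{4\epsilon}(f_k-\mu)$. Put
$$Z=\max_j\big\{\langle u_{jk},\xi\rangle-\|u_{jk}\|^2/16\big\}.$$
Then $\mathbb Ee^{Z/8}\le N$, so $\mathbb EZ\le8\log N$.

Every nonzero entry of $u=u_{jk}$ exceeds $16\epsilon$ in modulus, so $|\langle u,v\rangle|\le\|u\|^2/4$. Also $|\langle u,w\rangle|\le\|u\|^2/16+4\|w\|^2$. Hence
$$t_{jk}=\tfrac12\|u\|^2+\langle u,v+w-\xi\rangle\ge\tfrac18\|u\|^2-Z',\qquad Z'=4\|w\|^2+Z.$$
Antisymmetry gives $\max_jt_{kj}\le Z'$. The selected index $j$ therefore has $t_{jk}\le Z'$, and so $\|u_{jk}\|^2\le16Z'$. Finally, (2) gives $\ell_{20\epsilon}(f_j-\mu)\le2\|u_{jk}\|^2+2\|w\|^2$. □

*Proof of Theorem 3.1.* The kernel is fixed, so the noise is independent of all contexts and arms in the sample.

Let $f^\circ$ be the candidate whose matrix $L^\circ$ has the order type of $L$. The two matrices produce the same corner sets on the sample. By (1), each $\mu(\cdot,a)$ therefore agrees on the sample with a member of $\mathcal F$ composed with $L^\circ$. Summing Lemma A.1 over the arms gives $\mathbb E\,\ell^S_{2\epsilon}(f^\circ)\le C\Gamma$. Lemma A.2 then gives $\mathbb E\,\ell^{S'}_{4\epsilon}(f^\circ)\le C\Gamma$.

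The candidates do not depend on the noise in $S'$, and their number is at most $(2n)^{2rd}$. Lemma A.3, applied conditionally, gives $\mathbb E\,\ell^{S'}_{20\epsilon}(\widehat f)\le C\Gamma$. Apply Lemma A.2 to $S'$ and a fresh sample, and divide by $n$.

For a supplied matrix, apply (1) to $g_a$ on the grid generated by the points $L_0X_i$. Lemma A.1 gives $\mathbb E\,\ell^S_{2\epsilon}(\widehat f)\le9n\beta^2+C\Gamma$. One application of Lemma A.2 finishes the proof. □

## B REGRET UPPER BOUND

*Proof of Theorem 3.2.* Fix a context and suppress it from the notation. Let $\Delta(a)$ be the true gap of arm $a$, and define
$$W_k=\max_a\big\{|\widehat f_k(a)-\mu(a)|-\tfrac12\Delta(a)\big\}\in[0,1].$$
Then $|\max_a\widehat f_k(a)-\max_a\mu(a)|\le W_k$, and consequently
$$\tfrac12\Delta(a)-2W_k\le\widehat\Delta_k(a)\le\tfrac32\Delta(a)+2W_k.\tag{8}$$
The sampling rule gives $\sum_ap_k(a)\widehat\Delta_k(a)\le K/\gamma=\epsilon$. The regret at this context in epoch $k$ is thus at most $2\epsilon+4W_k$.

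For $k\ge2$, put $s_k=\sum_ap_{k-1}(a)\,\ell_{22\epsilon}(\widehat f_k(a)-\mu(a))$. Every arm, including the greedy one, satisfies $1/p_{k-1}(a)\le K+\gamma\widehat\Delta_{k-1}(a)$. The arithmetic–geometric mean inequality and (8) give
$$\begin{aligned}|\widehat f_k(a)-\mu(a)|&\le22\epsilon+\sqrt{s_k/p_{k-1}(a)}\\&\le22\epsilon+2\gamma s_k+\frac1{8\gamma p_{k-1}(a)}\\&\le23\epsilon+2\gamma s_k+\tfrac3{16}\Delta(a)+\tfrac14W_{k-1}.\end{aligned}$$
Hence $W_k\le\frac14W_{k-1}+23\epsilon+2\gamma s_k$ at every context.

Average over the history and a fresh context, and put $w_k=2^k\,\mathbb EW_k$. Apply Theorem 3.1 conditionally on the history before epoch $k-1$, with $n=2^{k-2}$. This yields
$$w_k\le\tfrac12w_{k-1}+C\big\{2^k(\epsilon+\gamma\beta^2)+\gamma\Gamma\big\},\qquad w_1\le2.$$
There are $O(\Lambda)$ epochs, and their full lengths sum to at most $2T$. Summing the recursion gives
$$\mathbb E[R_T]\le2T\epsilon+4\sum_kw_k\le C\big(T\epsilon+\gamma\Gamma\Lambda+\gamma T\beta^2\big).$$
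By (5), $\gamma\Gamma\Lambda=K^2\Lambda^{r+2}/\epsilon^2+Kd\Lambda^2/\epsilon\le2T\epsilon$. This proves both claims. □

*Proof of Corollary 3.3.* We may assume $\epsilon\le1$. Explore uniformly for $T_1=\lceil(KT)^{2/3}\rceil$ rounds and compute the canonical chart of Dey et al. (2026b). Their Lemma B.6 and Section C.2 provide an event $\mathcal L$ on which this chart has some error $\beta$, with
$$\mathbb P(\mathcal L^c)\le C'/T_1,\qquad\mathbb E[\beta^2\mathbf 1_{\mathcal L}]\le C'/T_1.$$
Here $C'$ depends on their model parameters. Supply the chart to Algorithm 1, or play arbitrarily if it is rejected. The additional regret is at most
$$T_1+\frac{C'T}{T_1}+\frac{CC'KT}{T_1\epsilon}.$$
This is $O((KT)^{2/3})$ because $\epsilon\ge K^{2/3}T^{-1/3}$. □

## C LOWER BOUNDS

### C.1 A testing lemma

We extend the averaging argument of Auer et al. (2002) to allow costly side observations. The noise is standard Gaussian throughout.

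Fix a context law and disjoint cells $\mathcal C_1,\dots,\mathcal C_N$, each of probability at most $1/N$. Fix subsets $\mathcal C_j^\circ\subseteq\mathcal C_j$, each of probability at least $\kappa/N$. Fix sets $O_j$ of context–arm pairs, with no pair in more than $N_0$ of them. Consider instances indexed by random labels $\omega\in\{0,\dots,K\}^N$.

**Lemma C.1.** *Let $m\ge2$ and $B,N_0\ge1$. Suppose that:*

1. *Given the other labels, $\omega_j$ is uniform on $\{0\}\cup\mathcal A$ for some set $\mathcal A$ of at least $m$ arms.*
2. *Changing $\omega_j$ from $0$ to $a\in\mathcal A$ changes only the reward of arm $a$. The change at $x$ has modulus at most $B\epsilon$ if $(x,a)\in O_j$, and at most $\epsilon\mathbf 1\{x\in\mathcal C_j\}$ otherwise.*
3. *If $\omega_j=a\ne0$, then $a$ beats every other arm by at least $\epsilon$ on $\mathcal C_j^\circ$.*
4. *In every instance, each pair in $\bigcup_jO_j$ has gap at least $2KB^2N_0\epsilon$.*

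*If $8\epsilon^2T\le mN$, then every policy has average expected regret at least $\kappa\epsilon T/8$.*

*Proof.* We may assume that the average regret is at most $\epsilon T$. Let $V_j$ count the plays in $O_j$. Condition 4 gives $\sum_j\mathbb EV_j\le T/(2KB^2)$.

Fix $j$ and the other labels. Let $\mathbb P_a$ be the law of the history when $\omega_j=a$. By condition 2 and the chain rule,
$$\sum_{a\in\mathcal A}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)\le I_j:=\frac{\epsilon^2}2\Big(\frac TN+B^2\,\mathbb E_0V_j\Big).$$
The label $0$ has conditional probability at least $1/(2K)$. Hence $\mathbb E[\mathbb E_0V_j]\le2K\,\mathbb EV_j$, and
$$\frac1N\sum_j\mathbb EI_j\le\frac{\epsilon^2T}N\le\frac m8.\tag{9}$$

Let $\pi_{t,a}$ be the probability of playing $a$ at round $t$, given the past and $X_t\in\mathcal C_j^\circ$. This is the same function of the past in every instance, and $\sum_a\pi_{t,a}=1$. Pinsker's inequality and Cauchy–Schwarz give
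$$\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\mathbb E_a\pi_{t,a}\le\frac12+\sqrt{\frac{I_j}{2m}}.$$
The label is nonzero with conditional probability at least $1/2$. By condition 3, the conditional expected regret on $\mathcal C_j^\circ$ is at least
$$\frac{\kappa\epsilon T}{2N}\Big(\frac12-\sqrt{\frac{I_j}{2m}}\Big).$$
Average over the other labels, sum over $j$, and use Jensen's inequality with (9). □

### C.2 Proof of Theorem 3.5

The points $z_j=(j,-j,0,\dots,0)$, $j\ge0$, are pairwise incomparable. We apply Lemma C.1 twice, with singleton cells, $\kappa=1$ and $O_j=\varnothing$.

**Unknown rewards.** Put $M=\lceil(T/K^2)^{1/3}\rceil$, $N=M\lceil K/2\rceil$ and $\epsilon=1/(6M)$. Take $L=[I_r\mid0]$, and let $X$ be uniform on $z_1,\dots,z_N$, padded with zeros. Divide these points into $M$ equal blocks. Draw $\omega$ uniformly among labelings that use no arm twice in a block, and set
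$$g_a(z)=\epsilon\sum_{j:\,\omega_j=a}\mathbf 1\{z_j\preceq z\}.$$
These functions lie in $\mathcal F$. The hypotheses hold with $m=\lfloor K/2\rfloor+1$, since $8\epsilon^2T\le MK^2/4\le mN$. The regret is at least $T/(48M)\ge\min\{T,(KT)^{2/3}\}/96$.

**Unknown projection.** Let $X$ be uniform on the $d$ standard basis vectors. Draw independent uniform labels, and let column $j$ of $L$ be $z_{\omega_j}$. Set $g_a(z)=\epsilon\mathbf 1\{z_a\preceq z\}$ with $\epsilon=\min\{1,\sqrt{Kd/(8T)}\}$. The lemma applies with $m=K$ and $N=d$. It gives regret at least $\min\{T,\sqrt{KdT}\}/24$.

The larger of the two bounds proves the theorem. □

### C.3 A template for regular instances

**Embedding a grid.** To embed an axis $\{0,\dots,n'-1\}$ in $[0,1]$, use $n'$ equal intervals separated by *margins* of total length at most $1/2$. Margin $u\ge1$ precedes interval $u$. A grid point corresponds to a product of these intervals, called its *box*.

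Let $\rho_0=1$, and let $\rho_u$ rise linearly from zero to one across margin $u$. Extend a grid function to the cube by replacing $\mathbf 1\{c\preceq y\}$ in (1) with $\prod_i\rho_{c_i}(y_i)$. The extension is constant on boxes and interpolates multilinearly between them. It preserves bounds and additivity across coordinates, and it is EM when the coefficients are nonnegative. Its slope across a margin is at most the largest corresponding grid increment divided by the margin's width. All grid functions below are extended in this way.

Let $\chi_1$ equal one on the margins, zero on the middle half of each interval, and be linear in between. Put $\chi(y)=\sum_i\chi_1(y_i)$. Its slopes are at most $8n'$, and $\chi\ge1$ outside the boxes.

**Cells and teams.** The context is $z=y$ when $r=2$, and $z=(s,y)$ when $r\ge3$. Each grid point has a *type*. Let $\mathcal Z_\tau$ be the set of contexts whose $y$ lies in a box of type $\tau$.

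There are $N$ disjoint congruent cells $\mathcal C_j$. Each is a box, or an interval of $s$ times a box, and inherits a type $\tau(j)$. Let $\mathcal C_j^\circ$ be the concentric rectangle with half the side lengths. In both constructions these rectangles have total volume at least $4^{-r}$. Each cell *conflicts* with at most $2m$ others of its type, where $m\ge2$.

Each type receives one *guard* arm and a *team* of $3m$ arms. We use at most $K/2$ arms in this way. Draw $\omega$ uniformly among labelings in which $\omega_j$ is zero or a member of the team of $\tau(j)$, and conflicting cells never share an arm. Given functions $U_\tau,D_j$ and a number $\Delta$, define the scores of the arms of type $\tau$ by
$$U_\tau\quad\text{for the guard},\qquad U_\tau-\Delta\chi+\sum_{j:\,\omega_j=a}D_j\quad\text{for team arm }a.$$

**Lemma C.2.** *Let $B,N_0\ge1$, and suppose that:*

- **(G1)** *On $\mathcal Z_{\tau(j)}$, we have $\mathbf 1_{\mathcal C_j^\circ}\le D_j\le\mathbf 1_{\mathcal C_j}$.*
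- **(G2)** *On $\mathcal Z_\tau$, we have $U_\tau\ge U_{\tau'}+\Delta$ for every $\tau'\ne\tau$.*
- **(G3)** *Each $|D_j|\le B$, at most $N_0$ of the $D_j$ are nonzero at any point, and $\Delta\ge3KB^2N_0$.*
- **(G4)** *Every score is an EM function plus an additive function, both Lipschitz, with values and coordinate slopes bounded in modulus by $A$.*

*If $T\le mNA^2$, then every policy has regret at least $cT/A$ on some regular instance.*

*Proof.* Multiply all scores by $\epsilon=1/(8rA)$ and add the common function $\frac14+\frac1{8r}\sum_iz_i$. This makes the additive parts nondecreasing. The resulting rewards are EM, 1-Lipschitz and valued in $[1/8,1/2]$. Divide the unused arms as evenly as possible among the rewards $z_1/8,\dots,z_r/8$.

We check Lemma C.1. Conflicts exclude at most $2m$ team arms, which gives condition 1. Let $O_j$ consist of the pairs $(z,a)$ with $a$ in the team of $\tau(j)$, $z\notin\mathcal Z_{\tau(j)}$ and $D_j(z)\ne0$. Condition 2 follows from (G1) and (G3).

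Outside $\mathcal Z_\tau$, a team arm of type $\tau$ trails some guard by at least $\epsilon(\Delta-BN_0)\ge2KB^2N_0\epsilon$. This follows from (G2) on boxes of other types, and from $\chi\ge1$ outside the boxes. Condition 4 follows.

On $\mathcal C_j^\circ$ we have $\chi=0$. If $\omega_j\ne0$, that arm has score $U_{\tau(j)}+1$, and no other arm exceeds the guard of $\tau(j)$. This is condition 3. Finally, $8\epsilon^2T\le mN$. □

These instances belong to the model of Dey et al. (2026b). The chart, linearity and subspace conditions are trivial because $d=r$. An arm with reward $z_i/8$ makes $\mathbb E[X\mid Y,a]$ vary along coordinate $i$. The unused arms therefore bound the inverse-regression eigenvalue below by a constant depending only on $r$.

### C.4 Proof of Theorem 4.1 for $r\ge3$

Put $p=r-1$ and $h=\lceil1/\eta\rceil$. Constants in this subsection depend on $r$ and $h$. Let $q$ be the largest integer with $8p^hq^{hp}\le K$, and set
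$$n=q^h,\qquad m=n^{p-1},\qquad B=2hq^{p-1}.$$
For large $K$ we have $q\ge2$ and $cK\le n^p\le K$.

**Types and trees.** Use the grid $\{0,\dots,n-1\}^p$. Write each coordinate with $h$ digits in base $q$, most significant first. If the last nonzero digit of $u$ is in position $i(u)$, give margin $u$ width $q^{-i(u)}/(2h)$. These widths sum to at most $1/2$.

Let $\sigma_i(y)$ be the sum of the $i$th digits of the coordinates of $y$. The type of $y$ is $(\sigma_1(y),\dots,\sigma_h(y))$. At most $(pq)^h$ types occur, so the teams and guards use at most $K/2$ arms.

The set $S_\tau$ of points of type $\tau$ forms the leaves of a tree. Its nodes at depth $i$ are obtained by setting all digits after the $i$th to zero. Each node has at most $q^{p-1}$ children, so $|S_\tau|\le m$.

For a leaf $k$, let $\mathcal N_k$ contain $k$ and the siblings of all nodes on the path from the root to $k$. The subtrees rooted at these nodes partition the leaves. Define
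$$P_k(y)=\mathbf 1\{k\preceq y\},\qquad E_k(y)=\sum_{w\in\mathcal N_k}\mathbf 1\{w\preceq y\}\le B/2.$$
We claim that
$$P_k(y)=\mathbf 1\{y=k\}\quad\text{and}\quad E_k(y)=1\qquad(k,y\in S_\tau).\tag{10}$$
We also claim that, if the type of a grid point $y$ first differs from $\tau$ in position $i$, then
$$\sum_{k\in S_\tau}(E_k(y)-1)\le Bm\,q^{1-i}.\tag{11}$$

To prove both claims, let $v$ be the node obtained by truncating $y$ at depth $i-1$, with $i=h+1$ if $y\in S_\tau$. The node $v$ and its ancestors are $\preceq y$. Suppose a node $w\ne v$ is neither an ancestor nor a descendant of $v$. At the first position where they differ, their digit vectors have equal sums. Thus $w$ has the larger digit in some coordinate, and $w\not\preceq y$.

If $k$ is not a proper descendant of $v$, then no member of $\mathcal N_k$ is one either. Exactly one member is then $v$ or an ancestor of $v$, so $E_k(y)=1$. This proves (10). It also proves (11), because at most $q^{(p-1)(h-i+1)}\le mq^{1-i}$ leaves lie below $v$.

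**The perturbations.** Divide the range $[0,1]$ of $s$ into $M$ equal tiles, with $M$ chosen below. Divide the first half of each tile into $m$ equal slots. For slot $t$ of tile $b$, let $\phi_{bt}(s)$ rise linearly from zero to one over its first quarter, and let $\psi_{bt}(s)$ do so over its last quarter. Let $\zeta_b(s)$ rise in the same way over the second half of tile $b$.

The cell $j=(b,t,k)$ is this slot times the box of $k$. Two cells of one type conflict if they share $(b,t)$ or share $(b,k)$. Thus $N=Mmn^p$, and each cell has at most $2m$ conflicts. Put $\Delta=Mm/n$ and
$$\begin{aligned}D_j&=(\phi_{bt}-\psi_{bt})P_k+(\psi_{bt}-\zeta_b)(E_k-1),\\F_\tau&=\sum_{i=1}^hq^{1-i}(2\tau_i\sigma_i-\tau_i^2),\\U_\tau&=\sum_{b,t}\psi_{bt}+\sum_b\zeta_b\Big\{m+\sum_{k\in S_\tau}(E_k-1)\Big\}+2BMm\,F_\tau.\end{aligned}$$
Equation (10) gives (G1). Also $|D_j|\le B$, and $D_j$ vanishes outside tile $b$. We may therefore take $N_0=mn^p$.

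On a box of type $\tau$, we have $F_\tau-F_{\tau'}=\sum_iq^{1-i}(\tau_i-\tau_i')^2$. If the types first differ at $i$, then (10) and (11) give $U_\tau-U_{\tau'}\ge BMm\,q^{1-i}\ge\Delta$. This is (G2).

**Shape and smoothness.** Fix an arm of type $\tau$. The additive part of its score is $2BMmF_\tau$, minus $\Delta\chi$ for a team arm. Passing from $u-1$ to $u$ changes only digits in positions $i\ge i(u)$. The increment of $F_\tau$ across margin $u$ is therefore at most $Cq^{3-i(u)}$ in modulus. So the additive part has values and slopes bounded by $CBq^3Mm$.

The rest of the score is a sum over tiles. In tile $b$, the arm uses each $t$ and each $k$ at most once. The contribution of that tile is therefore
$$\sum_{(t,k)\text{ used}}\big\{\phi_{bt}P_k+\psi_{bt}(E_k-P_k)+\zeta_b\big\}+\sum_{t\text{ unused}}\psi_{bt}+\zeta_b\Big\{m-|S_\tau|+\sum_{k\in S_\tau\text{ unused}}E_k\Big\}.$$
Every term is EM, and the total over tiles is at most $CBMm$. The ramps increase on disjoint intervals. Those in slots have slope $8Mm$ and coefficient at most $B$. Each $\zeta_b$ has slope $2M$ and coefficient at most $CBm$. Hence the slope in $s$ is at most $CBMm$.

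The slope in a coordinate of $y$ is at most $M$ times that of $\sum_{k\in S_\tau}E_k$. A node with that coordinate equal to $u\ge1$ has depth $i\ge i(u)$. There are at most $q^{(p-2)i}$ such nodes at depth $i$. Each belongs to $\mathcal N_k$ only for leaves $k$ below its parent, of which there are at most $mq^{-(p-1)(i-1)}$. The increment across margin $u$ is thus at most
$$\sum_{i=i(u)}^hm\,q^{p-1-i}\le Bm\,q^{-i(u)},$$
and the slope of $\sum_kE_k$ is at most $2hBm$. We have proved (G4) with $A=Cq^{p+2}Mm$.

**Checking the parameters.** Choose the least $M$ with $T\le mNA^2$. Since $mNA^2\le CM^3K^7$ and $T\ge K^{22}$, we have $M\ge cK^5$. The inequality in (G3) requires only $M\ge3KB^2n^{p+1}$, and the right side is $O(K^4)$. So (G3) holds for large $K$.

Minimality gives $mNA^2\le8T$, and hence $A^3\le CTq^{p+2}/(mn^p)$. Lemma C.2 now gives regret at least
$$c\Big(\frac{n^{2p-1}}{q^{p+2}}\Big)^{1/3}T^{2/3}\ge cK^{\alpha_r-2/(3h)}T^{2/3},$$
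where we used $q^{p+2}\le K^{2/h}$. Since $2/(3h)<\eta$, the constant is absorbed for large $K$. □

### C.5 Proof of Theorem 4.1 for $r=2$

Let $n$ be the largest integer with $16n^3\le K$, and put $m=n^2$. Congruences below are modulo $n$. Divide the grid $\{0,\dots,Mm-1\}^2$ into tiles of size $m\times m$. Give margin $u$ width $1/(4M)$ if $m\mid u$, and width $1/(4Mm)$ otherwise.

The cells are the $N=M^2m^2$ boxes. The type of $y$ is $\sigma(y)=(y_1\bmod n)+(y_2\bmod n)$. There are fewer than $2n$ types, so the teams and guards use at most $K/2$ arms. Two points $k,k'$ of one type in one tile conflict if $k_1+k_2=k_1'+k_2'$ or $k_1\equiv k_1'$. Each point has at most $2m$ conflicts.

**The perturbations.** For a grid point $k$, put $\theta_k(u)=\mathbf 1\{u\equiv k_1\}+\mathbf 1\{u\equiv k_1+1\}-2/n$. Define on $\mathbb Z^2$
$$G_k(y)=\mathbf 1\{y=k\}+\sum_{u\in\mathbb Z}\theta_k(u)\,\mathbf 1\{(u,\ k_1+k_2+1-u)\preceq y\}.$$
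The sum runs over $(y_1+y_2-k_1-k_2)_+$ consecutive integers, and $\theta_k$ sums to zero over a period. Hence $|G_k|\le2$, and $G_k(y)=\mathbf 1\{y=k\}$ whenever $\sigma(y)=\sigma(k)$.

Let $D_k$ equal $G_k$ on the tile of $k$ and zero on the rest of the grid. Then (G1) holds. Interpolation involves at most four tiles at any point, so we may take $B=2$ and $N_0=4m^2$.

**Shape and smoothness.** The mixed backward difference of $\mathbf 1\{y=k\}$ is negative only at $k+(1,0)$ and $k+(0,1)$, where it equals $-1$. The two indicators in $\theta_k$ cancel these terms. The mixed difference of $G_k$ is therefore at least $-\frac2n\mathbf 1\{y_1+y_2=k_1+k_2+1\}$.

The points assigned to one arm in one tile have distinct coordinate sums, and distinct residues in each coordinate. There are at most $n$ of them, so the sum of their functions $G_k$ has modulus at most $2n$. Its first differences have modulus at most $5$. Indeed, the point indicators contribute at most $1$, the residue indicators at most $2$, and the constants $2/n$ at most $2$.

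Consider the corner coefficient of $\sum_{k:\,\omega_k=a}D_k$ at $c$, for an arm $a$ of type $\tau$. If neither coordinate of $c$ is divisible by $m$, it is a mixed difference inside a tile. If exactly one is divisible, it is a difference of two first differences. If both are, it is a signed sum of four values. In all cases it is at least $-\nu_\tau(c)$, where
$$\nu_\tau(c)=\tfrac2n\mathbf 1\{c_1+c_2\equiv\tau+1\}+10\big(\mathbf 1\{m\mid c_1\}+\mathbf 1\{m\mid c_2\}\big)+8n\,\mathbf 1\{m\mid c_1,\ m\mid c_2\}.$$
Set
$$V_\tau(y)=\sum_{c\preceq y}\nu_\tau(c),\qquad U_\tau=V_\tau+\frac Mm(2\tau\sigma-\tau^2),\qquad\Delta=\frac M{2m}.$$
Both $V_\tau$ and $V_\tau+\sum_{k:\,\omega_k=a}D_k$ are EM. Summing $\nu_\tau$ along a grid line shows that their increments across margin $u$ are $O(Mm)$ if $m\mid u$, and $O(M)$ otherwise. Their values and slopes are therefore $O(M^2m)$. The additive term of $U_\tau$ has values and increments $O(M)$, and $\Delta\chi$ has slopes at most $4M^2$. This proves (G4) with $A=CM^2m$.

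Any $n$ consecutive points of a grid line contain each residue of $c_1+c_2$ once. Removing such runs from a rectangle leaves at most an $n\times n$ square, so $|V_\tau-V_{\tau'}|\le2$. On a box of type $\tau$ we obtain $U_\tau-U_{\tau'}\ge M/m-2$ for $\tau'\ne\tau$. Thus (G2) holds when $M\ge4m$.

**Checking the parameters.** Choose the least $M$ with $T\le mNA^2=C^2M^6m^5$. Since $T\ge n^{66}$, we have $M\ge cn^{28/3}$. The inequality in (G3) requires $M\ge96Km^3$, and the right side is $O(n^9)$. So (G2) and (G3) hold for large $K$.

Minimality gives $m^2A^3\le CT$. Lemma C.2 gives regret at least $cm^{2/3}T^{2/3}\ge cK^{4/9}T^{2/3}$, which exceeds $K^{\alpha_2-\eta}T^{2/3}$ for large $K$. □
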